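# A Sharp Threshold for Global Convergence and Overfitting of Gradient-Based Meta-Learning on a Finite Data Pool

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Sun and Li (2020) describe infinitely wide MAML by a Meta Neural Kernel (MNK). Their convergence theorem and their generalization bound both assume that the MNK matrix is invertible. In practice, episodes are cut from one pool of $P$ inputs, so inputs recur with new labels and the assumption must eventually fail. We first ask: *for how many episodes does it hold?* With at least two support samples per episode, we prove a sharp threshold at $c^*P$ episodes. The constant is a hypergraph orientability threshold. It depends only on the support and query sizes, and it is strictly smaller than counting equations predicts. We then ask: *what happens to the test error there?* We prove that with $cP$ noisy episodes, every minimizer of the meta-training loss has excess test loss $\Omega(1/|c-c^*|)$ near the threshold.

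## 1 Introduction

Gradient-based meta-learning (GBML), exemplified by MAML (Finn et al., 2017), trains an initialization that adapts to a task from a few support samples. Wang, Sun and Li (2020) showed that for infinitely wide networks this is a kernel regression with the MNK matrix $\Phi$. Their convergence rate involves the least eigenvalue of $\Phi$, and their generalization bound involves $\Phi^{-1}$. Invertibility is their Assumption 5.

**Motivations.** In supervised learning, the corresponding assumption only asks for distinct inputs. Episodic training reuses inputs by design. If $N$ episodes with $n$ queries each come from a pool of size $P$, some query recurs once $N\gg\sqrt P$. Counting dimensions forces $\Phi$ to be singular only when $Nn>P$. This leaves a wide gap: *how many episodes can infinitely wide MAML fit?*

The question also bears on generalization. Ridgeless regression typically overfits most severely when equations and unknowns are equal in number. *Does this rule locate the overfitting of episodic meta-learning?*

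**Technical Challenges.** The rank of $\Phi$ is that of a sparse matrix with one block per episode. Its entries are determined by their positions through the neural tangent kernel (NTK), and the rows of a block share their support points. Rank formulas for sparse matrices with independently placed rows and independently chosen coefficients therefore do not apply. We compare the characteristic polynomial with a second polynomial in which no cancellation can occur.

**Main Contributions.**

- **Rank of the MNK.** For any episode design with bounded reuse, nondegenerate episodes and no short cycles, the rank of $\Phi$ is asymptotically the value of an assignment problem (Theorem 1). This result is deterministic.
- **Sharp Threshold for Global Convergence.** For random episodes we find the limiting rank at every density and the exact threshold for invertibility (Theorem 2). Neither depends on depth, activation, input dimension, inner learning rate or adaptation time.
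- **Divergence of the Test Error.** A corner in the rank curve forces the ridgeless test error to diverge (Lemma 2). For MAML this happens strictly before $Nn=P$ (Theorem 3).

**Related Works.** Appendix B discusses earlier results and the origins of our tools.

## 2 Preliminaries

### 2.1 Few-Shot Learning on a Finite Pool

Fix $n,m\ge1$ and put $h=n+m$. An episode $\mathcal T_i=(X_i,Y_i,X_i',Y_i')$ has $n$ query and $m$ support samples. Its inputs form a set $e_i$ of $h$ distinct points from a pool of size $P$. Limits are taken as $P\to\infty$, and "with high probability" (w.h.p.) means with probability tending to one. Outputs are scalar. With $k$ outputs the MNK is $\Phi\otimes I_k$, which has the same threshold.

**Assumption 1 (Episode Sampling).** Episodes are i.i.d. Each pool point belongs to an episode with probability $h/P$. For some constant $K$, any $j$ prescribed points all belong to it with probability at most $(K/P)^j$.

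This covers uniform sampling. It also covers the usual $k$-way protocol on a fixed number of equally large classes, where one draws $k$ classes and then equally many points from each.

### 2.2 Gradient-Based Meta-Learning at Infinite Width

Let $\Theta$ denote the NTK and also its $P\times P$ matrix on the pool. For inner learning rate $\lambda$ and adaptation time $\tau$, with $\lambda\tau\in(0,\infty]$ fixed, define

$$B_i=\Theta(X_i,X_i')\,\Theta(X_i',X_i')^{-1}\big(I-e^{-\lambda\tau\Theta(X_i',X_i')}\big).$$

Define $A_i\in\mathbb R^{n\times P}$ by $A_if=f(X_i)-B_if(X_i')$. An initialization computing $f\in\mathbb R^P$ has meta-output $A_if+B_iY_i'$.

Stack the $A_i$ into $A$, and the vectors $Y_i-B_iY_i'$ into $\widetilde{\mathcal Y}$. The kernel regression of Wang, Sun and Li (2020, Theorem 2) then reads

$$\Phi=A\Theta A^\top,\qquad f_t=\eta\,\Theta A^\top\!\int_0^te^{-\eta\Phi u}\,\widetilde{\mathcal Y}\,du, \tag{1}$$

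where $\eta$ is the outer learning rate. The training loss is $\mathcal L(f)=\frac12\|Af-\widetilde{\mathcal Y}\|^2$, so $\mathcal L(f_t)=\frac12\|e^{-\eta\Phi t}\widetilde{\mathcal Y}\|^2$. All our results concern this model, in which the width goes to infinity first.

Call an episode **$\kappa$-regular** if $[\,I_n,\,-B_i\,]$ has norm at most $1/\kappa$ and each of its $n\times n$ submatrices has least singular value at least $\kappa$.

**Assumption 2 (General Position).** We have $\Theta\succ0$, every possible episode is $\kappa$-regular for some $\kappa>0$, and

$$\lim_{\kappa\to0}\limsup_{P\to\infty}\Pr(\mathcal T_1\text{ is not }\kappa\text{-regular})=0.$$

Lemma 1 in Appendix A verifies this for random pools and NTKs of any depth. The last assumption is used only for lower bounds on losses.

**Assumption 3 (Label Noise).** There are $\bar y\in\mathbb R^P$ and a constant $\omega>0$ such that, given its inputs, the label vector of an episode has mean $(\bar y(X_i),\bar y(X_i'))$ and a finite covariance $\succeq\omega^2I$.

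Under it, $\widetilde{\mathcal Y}=A\bar y+\xi$. Given all inputs, $\xi$ is centered with covariance $\succeq\omega^2I$, because $I+B_iB_i^\top\succeq I$.

## 3 Global Convergence of Gradient-Based Meta-Learning on a Finite Pool

**Notation and Setup.** Since $\Theta\succ0$, we have $\ker\Phi=\ker A^\top$. Let $D_N$ be the dimension of this space for the first $N$ episodes. The *incidence graph* joins each episode to its $h$ points. The *assignment number* is

$$\nu=\max\Big\{\sum_i|S_i|:\ S_i\subseteq e_i,\ |S_i|\le n,\ \text{the }S_i\text{ pairwise disjoint}\Big\}.$$

Thus $\nu=Nn$ means that each episode can be given $n$ of its own points, query or support, with no point given twice.

### 3.1 Rank of the Meta Neural Kernel

**Theorem 1 (Rank and Assignments).** We always have $\operatorname{rank}A\le\nu$. Conversely, for all $q,\kappa,\varepsilon>0$ there are $R$ and $\delta>0$ with the following property. Suppose that

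- every episode is $\kappa$-regular,
- every point lies in at most $q$ episodes, and
- no cycle of the incidence graph passes through $R$ or fewer episodes.

Then $AA^\top$ has at least $\nu-\varepsilon P$ eigenvalues larger than $\delta$.

*Proof sketch.* We introduce a polynomial that sums over assignments with positive weights. It has degree $\nu$ and only real roots, and its leading coefficient is at least exponential in $-P$. On forests it equals $\det(I+tA^\top A)$, so the reciprocal roots of the two polynomials share their first $R$ moments. The full proof is in Appendix C.

**Remarks.** The matrices $B_i$ may depend on the whole design in any way. Hence algebraic relations among NTK values cannot lower the rank by a macroscopic amount.

### 3.2 Threshold Theorem

For $\alpha\in[0,1]$, define

$$g(\alpha)=\mathbb E\big(\mathrm{Bin}(h,\alpha)-m\big)_+,\qquad \psi(\alpha)=\alpha+(1-\alpha)\log(1-\alpha),$$

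and put

$$\Delta(c)=\max_{0\le\alpha\le1}\{c\,g(\alpha)-\psi(\alpha)\},\qquad c^*=\inf_{0<\alpha\le1}\frac{\psi(\alpha)}{g(\alpha)}. \tag{2}$$

The function $\Delta$ is convex, zero on $[0,c^*]$ and positive afterwards. Moreover,

$$\frac1{h(h-1)}\le c^*<\frac1n .$$

The lower bound follows from $\psi\ge\alpha^2/2$ and $g\le\binom h2\alpha^2$. Letting $\alpha\to0$ shows that it is an equality when $m=1$. For the upper bound, take $u$ small in $\psi(1-u)=1-u+u\log u$ and $g(1-u)\ge n-hu$.

**Theorem 2 (Sharp Threshold for Global Convergence).** Let Assumptions 1 and 2 hold, and let $N/P\to c\in(0,\infty)$.

(a) $D_N/P\to\Delta(c)$ in probability. For every $\varepsilon>0$ there is $\delta>0$ such that w.h.p. at most $\varepsilon P$ positive eigenvalues of $\Phi$ lie below $\delta\,\sigma_{\min}(\Theta)$.

(b) If $m\ge2$ and $c<c^*$, then $\Phi\succ0$ w.h.p. On this event, $\mathcal L(f_t)\to0$ at a linear rate for every choice of labels.

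(c) If $c>c^*$, then $\Phi$ is singular w.h.p. Under Assumption 3,

$$\liminf_{P\to\infty}\ \frac1N\,\mathbb E\inf_{t\ge0}\mathcal L(f_t)\ \ge\ \frac{\omega^2\Delta(c)}{2c}>0 .$$

*Proof sketch.* Theorem 1 reduces (a) to the assignment number, whose limit was computed by Lelarge (2012). Below $c^*$, part (a) implies that only $o(P)$ episodes take part in a linear dependency. A union bound shows that any dependency needs $\Omega(P)$ episodes, so there is none. The full proof is in Appendix D.

The gap between $c^*$ and $1/n$ comes from uneven use of the pool. Balanced use closes it.

**Corollary 1 (Reshuffled Epochs).** Let $h$ divide $P$. In each of a fixed number of epochs, shuffle the pool independently and cut it into $P/h$ episodes. Under Assumption 2, $\operatorname{rank}\Phi=\min(Nn,P)-o(P)$ in probability.

**Remarks on First-Order MAML.** At infinite width, first-order MAML moves $f$ only along the functions $\Theta(\cdot,x)$ with $x$ a query point. Its meta-outputs therefore stay in a subspace, after subtracting the terms $B_iY_i'$, whose dimension is at most the number of distinct queries. Once a query recurs, it almost surely cannot fit labels that have a density. So first-order MAML stops interpolating at order $\sqrt P$ episodes, while MAML with $m\ge2$ continues up to $c^*P$.

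**Remarks on the Hypotheses.** Part (b) needs $m\ge2$. For $m=1$ and uniform sampling, a query–support pair recurs with probability bounded away from zero, which gives two equal rows.

A condition like Assumption 1 is also needed. If two episodes share $s>2m$ points, each row space contains a subspace of dimension $s-m$ supported on those points. These subspaces intersect, so $\Phi$ is singular. In the 5-way 1-shot Omniglot protocol described by Wang, Sun and Li, an episode uses all 20 images of each of its classes. A single shared class then makes $\Phi$ singular.

## 4 Generalization of Gradient-Based Meta-Learning near the Threshold

**Reformulation.** Draw a test episode from the same distribution as the training episodes, and let $A_{\mathcal T}$ be its matrix. Under Assumption 3 the population loss is minimized at $\bar y$, and the excess test loss of $f$ is

$$\mathcal E(f)=\tfrac12\,\mathbb E_{\mathcal T}\|A_{\mathcal T}(f-\bar y)\|^2 .$$

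Let $\hat f$ be any minimizer of $\mathcal L$, selected measurably from the training data. The fully trained meta-learner $f_\infty$ of (1) is one example. Write $\bar D_N=\mathbb ED_N$.

**Challenges.** General lower bounds for ridgeless regression assume that the design has full rank, and they diverge when the design matrix is square. At $c^*$ the matrix $A$ is far from square.

**Theoretical Results.** The next bound uses only the expected rank as a function of the number of episodes.

**Lemma 2 (Rank Curve Bounds the Test Loss).** Let episodes be i.i.d. and let Assumption 3 hold. For every $M>N$ with $\bar D_M>0$,

$$\mathbb E\,\mathcal E(\hat f)\ \ge\ \frac{\omega^2}{2}\,s\Big(\frac{Ms}{\bar D_M}-1\Big),\qquad s=\frac{\bar D_M-\bar D_N}{M-N}.$$

For $m\ge2$ we have $g(\alpha)=O(\alpha^3)$. The infimum in (2) is then attained at some $\alpha^*>0$, and $\Delta$ has a corner at $c^*$.

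**Theorem 3 (Divergence of the Test Loss).** Let Assumptions 1–3 hold, let $m\ge2$, and let $N/P\to c\in(0,\infty)$. Then

$$\liminf_{P\to\infty}\mathbb E\,\mathcal E(\hat f)\ \ge\ \frac{\omega^2\,g(\alpha^*)\min(c,c^*)}{8\,|c-c^*|},$$

where the right side is $+\infty$ at $c=c^*$.

Both proofs are in Appendix E.

**Remarks.** If $\lambda\tau<\infty$ and both the kernel and $\bar y$ are uniformly bounded, the base learner $f_0=0$ has bounded excess loss. Near $c^*$, training to convergence is then worse than no meta-training by an arbitrarily large amount. No rule for choosing among minimizers avoids this. We do not prove a matching upper bound.

## 5 Numerical Values

The table evaluates (2). The quantity $nc^*$ is the number of query labels per pool point at the threshold. Counting equations would predict $1$.

| Support size $m$ | Query size $n$ | $nc^*$ |
|---|---|---|
| 1 | any | $1/(n+1)$ |
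| 2 | 1 | 0.92 |
| 3 | 1 | 0.98 |
| 5 | 5 | 0.79 |
| 2 | 8 | 0.34 |

The last row is the episode shape in the synthetic experiment of Wang, Sun and Li. For this shape, invertibility is lost and the test error diverges when there are still about three unknowns per equation.

## 6 Conclusion

On a finite pool, the rank of the Meta Neural Kernel is governed by an assignment problem in which support points can stand in for colliding queries. This gives the exact range of episode densities in which infinitely wide MAML fits arbitrary labels, and it shows that the test error diverges at the end of that range. We leave open the size of the least eigenvalue just below $c^*$, upper bounds on the test error, and thresholds for many small classes.

## A Neural Network Setup

Consider a fully connected network of any depth, with biases and a non-polynomial Lipschitz activation. On the unit sphere its NTK is strictly positive definite (Jacot et al., 2018, Proposition 2). It has the form $\phi(x^\top x')$, where $\phi$ is a power series with nonnegative summable coefficients (Daniely et al., 2016). The next lemma therefore applies to it.

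**Lemma 1 (Random Pools Are in General Position).** Let $d\ge3$. Let $\Theta(x,x')=\phi(x^\top x')$ be strictly positive definite on $\mathbb S^{d-1}$, with $\phi$ continuous on $[-1,1]$ and analytic on $(-1,1)$. Draw the pool points independently, those of each class from a fixed absolutely continuous law. Sample episodes in either of the two ways described after Assumption 1. Then Assumption 2 holds almost surely.

*Proof.* The points are almost surely distinct, so $\Theta\succ0$. Each maximal minor of $[I,-B]$ is, up to sign, either $1$ or a square minor of $B$.

Fix distinct support points $X'$. The row of $B$ at a query $x$ is $(b_1(x),\dots,b_m(x))$. The $b_j$ are obtained from the functions $\Theta(\cdot,x_j')$ by an invertible matrix, so they are linearly independent. For any set $J$ of $r$ indices, $\det[b_j(x_a)]_{a\le r,\,j\in J}$ is thus a continuous function that is not identically zero. It is analytic on $(\mathbb S^{d-1}\setminus\pm X')^r$, which is connected and dense. Hence it is nonzero almost everywhere. By Fubini's theorem, almost surely every possible episode is $\kappa$-regular for some $\kappa>0$.

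Let $p_\kappa$ be the probability, given the pool, that an episode is not $\kappa$-regular. Its mean does not depend on $P$ and tends to $0$ with $\kappa$. Replacing one pool point changes $p_\kappa$ by at most $h/P$. McDiarmid's inequality and the Borel–Cantelli lemma give $p_\kappa-\mathbb Ep_\kappa\to0$ almost surely, for each $\kappa=1,\frac12,\frac13,\dots$. ∎

## B Related Works

### B.1 Related Works on Meta-Learning and Kernel Regression

Wang, Sun and Li (2020) and Wang et al. (2022) establish convergence when the MNK is positive definite. Eigenvalue bounds for the ordinary NTK, such as those of Karhadkar et al. (2024), require separated inputs and do not cover repetitions. Chen et al. (2022) and Ju et al. (2023) study overfitted MAML in linear models with fresh samples in each task.

Holzmüller (2021) and Mourtada (2022) prove general lower bounds for ridgeless regression with designs of full rank. Our use of exchangeability follows their leave-one-out arguments. For $n=1$, a design of full rank and $N\ge P$, Lemma 2 with $M=N+1$ recovers their factor $P/(N+1-P)$. It extends that bound to arbitrary rank curves.

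### B.2 Related Works on Sparse Random Matrices

The constant $c^*$ is the orientability threshold of Lelarge (2012). For $n=1$ it is the cuckoo hashing and XORSAT threshold (Dietzfelbinger et al., 2010). Ayre et al. (2020) and Coja-Oghlan et al. (2020) determine the rank of sparse random systems of single equations, with coefficients generated independently of the random graph. Passing from asymptotic rank to full rank by excluding small dependencies is a strategy used by Ayre et al.

Bordenave et al. (2011) bound ranks through local spectral limits. Abért et al. (2016) use local moments of the real-rooted matching polynomial of Heilmann and Lieb (1972). Theorem 1 carries these ideas to blocks of equations with arbitrarily dependent coefficients. The polynomial $\mu$ below is a mixed determinant, whose stability is due to Borcea and Brändén (2008). We include a short proof by the multi-affine truncation of Choe et al. (2004).

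## C Proof of Theorem 1

For the upper bound, choose a largest nonsingular square submatrix of $A$. A nonzero term of its determinant matches its rows to distinct points, and each episode receives at most $n$ of its own points. Hence $\operatorname{rank}A\le\nu$.

For the converse, put $G_i=A_i^\top A_i$, and let $G_i[S]$ be its principal submatrix on $S$. For $\mathbf t=(t_1,\dots,t_N)$, define

$$\chi(\mathbf t)=\det\Big(I+\sum_it_iG_i\Big),\qquad \mu(\mathbf t)=\sum_{(S_i)}\ \prod_i t_i^{|S_i|}\det G_i[S_i].$$

The sum is over pairwise disjoint sets $S_i\subseteq e_i$, and the empty determinant is $1$. We write $\chi(t)$ and $\mu(t)$ when all $t_i$ equal $t$.

### C.1 Helper Lemmas

**Lemma 3 (Real Roots).** All zeros of $\mu(t)$ are real and negative.

*Proof.* Call a polynomial *stable* if it has no zero with all variables in the open upper half-plane $\mathbb H$. For $z\in\mathbb H^P$,

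$$p_i(z):=\sum_{S\subseteq e_i}\det G_i[S]\prod_{x\in S}z_x=\det\big(\operatorname{diag}(z)^{-1}+G_i\big)\prod_xz_x .$$

The matrix on the right has negative definite imaginary part, so it is nonsingular. Hence $\prod_ip_i$ is stable, with constant term $1$.

Let $p$ be any stable polynomial with constant term $1$, and expand it in one variable as $p=a_0+a_1z_x+\cdots$. We claim that $a_0+a_1z_x$ is stable. The polynomial $a_0$ is the limit of $p|_{z_x=\mathrm iu}$ as $u\downarrow0$ and is not identically zero. By Hurwitz's theorem it is stable.

Fix the other variables in $\mathbb H$. The roots $\zeta_j$ of $p$ in $z_x$ are nonzero and satisfy $\operatorname{Im}\zeta_j\le0$. Thus $-a_1/a_0=\sum_j1/\zeta_j$ has nonnegative imaginary part. It cannot equal $1/z_x$ for $z_x\in\mathbb H$, which proves the claim.

Apply this truncation to $\prod_ip_i$ in each variable in turn. Exactly the terms with disjoint $S_i$ survive. Setting all $z_x=t$ shows that $\mu(t)$ has no zero in $\mathbb H$. Its coefficients are nonnegative and $\mu(0)=1$, so its zeros are real and negative. ∎

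**Lemma 4 (Forests).** If the incidence graph is a forest, then $\chi(\mathbf t)=\mu(\mathbf t)$.

*Proof.* Expand $\chi$ into principal minors, each minor into permutations $\pi$, and each entry into its sum over episodes. A nonzero term labels every step $x\to\pi(x)$ by an episode containing both points.

Suppose that along a cycle of $\pi$ the label changes at a point $x$, from $i$ to $j\ne i$. The rest of that cycle gives a walk from $j$ to $i$ in the incidence graph that avoids $x$. Both episodes are adjacent to $x$, so the graph contains a cycle, which is impossible.

Every cycle of $\pi$ therefore carries one label. Grouping the terms by the sets $S_i$ of points with label $i$ gives $\mu$. ∎

### C.2 Proof of the Eigenvalue Bound

**Step I. Equal moments.** Let $\lambda_1,\dots,\lambda_P$ be the eigenvalues of $A^\top A$. They lie in $[0,b]$ with $b=q/\kappa^2$, since

$$\|Af\|^2\le\kappa^{-2}\sum_i\|f|_{e_i}\|^2\le b\|f\|^2 .$$

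We have $\chi(t)=\prod_j(1+t\lambda_j)$. By Lemma 3, $\mu(t)=\prod_{j=1}^P(1+t\rho_j)$ for some $\rho_j\ge0$.

A monomial of total degree at most $R$ in the power series $\log\chi(\mathbf t)-\log\mu(\mathbf t)$ involves at most $R$ episodes. Its coefficient does not change when the other variables are set to zero. These episodes form a forest, so the coefficient vanishes by Lemma 4. Setting all $t_i=t$ gives

$$\sum_j\lambda_j^k=\sum_j\rho_j^k\qquad(1\le k\le R). \tag{3}$$

**Step II. Few small roots.** By regularity, $\det G_i[S]\ge\kappa^{2|S|}$ for $S\subseteq e_i$ with $|S|\le n$. The determinant is zero for $|S|>n$. Thus $\mu(t)$ has degree $\nu$. Since $\kappa\le1$, its leading coefficient satisfies

$$\prod_{\rho_j>0}\rho_j\ge\kappa^{2\nu}\ge\kappa^{2P}.$$

By (3) we also have $\sum_j(\log\rho_j)_+\le\sum_j\rho_j\le bP$. For $\delta<1/2$ it follows that

$$\#\{j:0<\rho_j<2\delta\}\le\frac{b+2\log(1/\kappa)}{\log(1/(2\delta))}\,P .$$

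Choose $\delta$ so that the right side is at most $\varepsilon P/2$. Then at least $\nu-\varepsilon P/2$ of the $\rho_j$ are at least $2\delta$.

**Step III. Comparison.** Let $\varphi:\mathbb R\to[0,1]$ be continuous, equal to $0$ on $(-\infty,\delta]$ and to $1$ on $[2\delta,\infty)$. There is an $R$ such that $|\int\varphi\,d\pi_1-\int\varphi\,d\pi_2|\le\varepsilon/2$ whenever the probability measures $\pi_1,\pi_2$ share their first $R$ moments and $\pi_1$ is supported on $[0,b]$.

Indeed, otherwise take counterexamples with $R\to\infty$. Along a subsequence, $\pi_1$ converges weakly to a measure on $[0,b]$, which is determined by its moments. By the method of moments, $\pi_2$ has the same limit. This is a contradiction.

Apply this to the empirical measures of the $\lambda_j$ and the $\rho_j$:

$$\#\{j:\lambda_j>\delta\}\ge\sum_j\varphi(\lambda_j)\ge\sum_j\varphi(\rho_j)-\frac{\varepsilon P}2\ge\nu-\varepsilon P .$$

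The matrices $A^\top A$ and $AA^\top$ have the same nonzero eigenvalues. ∎

## D Proof of Theorem 2 and Corollary 1

### D.1 Helper Lemmas

Let $\mathbb T_c$ be the random tree, rooted at a point, in which each point has $\mathrm{Poisson}(hc)$ offspring episodes and each episode has $h-1$ offspring points. We use the following published result, specialized to vertex capacity one.

**Theorem (Lelarge, 2012).** Suppose $N/P\to c$ and the incidence graphs, rooted at a uniform point, converge locally to $\mathbb T_c$. Then

$$\frac\nu N\to\inf_{u\in[0,1]}\Big\{n-\mathbb E\big(n-\mathrm{Bin}(h,e^{-hcu})\big)_++\frac1c\Pr\big(\mathrm{Poisson}(hcu)\ge2\big)\Big\}.$$

With $\alpha=1-e^{-hcu}$, the expression in braces is $n-g(\alpha)+\psi(\alpha)/c$. For $\alpha>1-e^{-hc}$ we have $cg'-\psi'\le hc+\log(1-\alpha)<0$, so allowing all $\alpha\in[0,1]$ does not change the infimum. The conclusion is therefore

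$$(Nn-\nu)/P\to\Delta(c). \tag{4}$$

**Lemma 5 (Local Structure).** Under Assumption 1, the incidence graph converges locally in probability to $\mathbb T_c$. For fixed $R$, the expected number of cycles through at most $R$ episodes is $O(1)$.

*Proof.* Explore from two independent uniform points. At each step, reveal all episodes containing one discovered point. After boundedly many episodes have been revealed, the others are i.i.d., conditioned to avoid a bounded set of points.

Each of them contains the next point with probability $h/P+O(P^{-2})$. It contains both that point and another discovered point with probability $O(P^{-2})$. So the offspring numbers are asymptotically independent $\mathrm{Poisson}(hc)$ variables, and w.h.p. no point is met twice. The two neighborhoods converge to independent copies of those in $\mathbb T_c$, and Chebyshev's inequality gives convergence in probability.

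The expected number of cycles through $j$ episodes is at most $N^jP^j(K/P)^{2j}=O(1)$. ∎

Passing to almost surely convergent subsequences shows that (4) holds in probability.

**Lemma 6 (No Small Dependencies).** Let Assumptions 1 and 2 hold, with $m\ge2$ and $N=O(P)$. There is $\gamma>0$ such that w.h.p. every nonzero $(u_1,\dots,u_N)\in\ker A^\top$ has more than $\gamma P$ nonzero blocks.

*Proof.* Suppose exactly $k$ blocks $u_i\in\mathbb R^n$ are nonzero. Any $n$ columns of $A_i$ indexed by $e_i$ are independent. So for each of these blocks, $A_i^\top u_i$ has $w_i\ge m+1\ge3$ nonzero coordinates. Put $w=\sum_iw_i\in[3k,hk]$.

These vectors sum to zero, so every point in one support lies in another. All supports therefore fit in a set $U$ of $\lfloor w/2\rfloor$ points. An episode has at least $w_i$ points in a given $U$ with probability at most $(K|U|/P)^{w_i}$.

Take a union bound over the episodes, the numbers $w_i$ and the set $U$. For $k\le\gamma P$ with $\gamma$ small, the probability is at most

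$$\binom Nkh^k\max_{3k\le w\le hk}\Big(\frac{2eP}{w}\Big)^{w/2}\Big(\frac{Kw}{2P}\Big)^{w}\le\Big(\frac{ehN}{k}\Big)^k\Big(\frac{eK^2hk}{2P}\Big)^{3k/2}\le\Big(C\sqrt{k/P}\Big)^k .$$

If also $C\sqrt\gamma\le1/2$, the sum over $1\le k\le\gamma P$ is $O(P^{-1/2})$. ∎

### D.2 Proof of Theorem 2

**Part (a).** Fix $\varepsilon>0$. By Assumption 2 and the law of large numbers, there is $\kappa$ such that w.h.p. at most $\varepsilon P$ episodes are not $\kappa$-regular.

The degrees of the points sum to $hN$. By Lemma 5, the degrees that are at most $q$ contribute $P\,\mathbb E[Z\mathbf 1_{Z\le q}]+o(P)$, where $Z\sim\mathrm{Poisson}(hc)$. So for large $q$, w.h.p. at most $\varepsilon P$ episodes contain a point of degree above $q$.

Take $R$ and $\delta$ from Theorem 1. Delete both kinds of episodes, and also those on cycles through at most $R$ episodes. By Lemma 5, w.h.p. this removes at most $3\varepsilon P$ episodes. Each deletion lowers $\nu$ by at most $n$, and restoring rows can only increase $A^\top A$. Hence w.h.p.

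$$\nu\ \ge\ \operatorname{rank}A\ \ge\ \#\{\text{eigenvalues of }AA^\top\text{ above }\delta\}\ \ge\ \nu-(3n+1)\varepsilon P .$$

Since $\varepsilon$ is arbitrary, (4) gives $D_N/P\to\Delta(c)$. The eigenvalue claim follows from $\Phi\succeq\sigma_{\min}(\Theta)AA^\top$. As $D_N/P$ is bounded, we also have $\bar D_N/P\to\Delta(c)$.

**Part (b).** Each $A_j$ has full row rank. So $D_j-D_{j-1}$ is the dimension of the intersection of its row space with the span of the earlier rows. The episodes are i.i.d., so $\bar D_j-\bar D_{j-1}$ is nondecreasing in $j$.

Choose $c'\in(c,c^*)$ and $M=\lfloor c'P\rfloor$. By (a),

$$\bar D_N-\bar D_{N-1}\le\frac{\bar D_M}{M-N}\to0 .$$

Call episode $i$ *involved* if some vector in $\ker A^\top$ has $u_i\ne0$. Removing an involved episode lowers the nullity. By exchangeability, the expected number of involved episodes is at most $N(\bar D_N-\bar D_{N-1})=o(P)$. So w.h.p. fewer than $\gamma P$ are involved, and Lemma 6 gives $\ker A^\top=\{0\}$. On this event,

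$$\mathcal L(f_t)\le e^{-2\eta\sigma_{\min}(\Phi)t}\mathcal L(f_0),\qquad \sigma_{\min}(\Phi)>0 .$$

**Part (c).** Singularity follows from (a). Let $\Pi$ be the orthogonal projection onto the range of $A$. For every $f$ we have $\mathcal L(f)\ge\frac12\|(I-\Pi)\xi\|^2$. Given the inputs, the right side has mean at least $\omega^2D_N/2$. Now apply (a). ∎

### D.3 Proof of Corollary 1

With $E$ epochs, each point lies in exactly $E$ episodes and $N=EP/h$. Give each incidence the weight $\min(n/h,1/E)$. This is a fractional assignment of total weight $\min(Nn,P)$. Integrality of maximum flows gives $\nu=\min(Nn,P)$.

When a neighborhood of fixed radius is explored, each newly revealed episode meets a second discovered point with probability $O(1/P)$. So the expected number of episodes on cycles of bounded length is $O(1)$. Each episode is marginally uniform, so the expected fraction that is not $\kappa$-regular is small when $\kappa$ is small. Deleting both kinds and applying Theorem 1 with $q=E$ gives $\mathbb E(\nu-\operatorname{rank}A)=o(P)$. ∎

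## E Generalization of Gradient-Based Meta-Learning

### E.1 Proof of Lemma 2

Draw $M-N$ fresh episodes and stack their matrices into $A'$. Put $v=\hat f-\bar y$. Since $\hat f$ minimizes $\mathcal L$, we have $Av=\Pi\xi$. By independence,

$$\mathbb E\,\mathcal E(\hat f)=\frac{\mathbb E\|A'v\|^2}{2(M-N)}. \tag{5}$$

Define

$$\mathcal Z=\{(u,u'):A^\top u+A'^\top u'=0\},\qquad \mathcal Z_0=\ker A^\top\times\{0\}.$$

Let the columns of $\binom{Z_1}{Z_2}$ be an orthonormal basis of the orthogonal complement of $\mathcal Z_0$ in $\mathcal Z$. There are $r=D_M-D_N$ of them, and they depend only on the inputs.

The columns of $Z_1$ are orthogonal to $\ker A^\top$, so $\Pi Z_1=Z_1$. A vector of $\mathcal Z$ with $u'=0$ lies in $\mathcal Z_0$, so $Z_2$ is injective. Put $W=Z_2^\top Z_2\succ0$, so that $Z_1^\top Z_1=I-W$.

From $Z_1^\top A+Z_2^\top A'=0$ we obtain $Z_2^\top A'v=-Z_1^\top\xi$. The matrix $Z_2W^{-1/2}$ has orthonormal columns. Therefore

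$$\|A'v\|^2\ge\|W^{-1/2}Z_2^\top A'v\|^2=\|W^{-1/2}Z_1^\top\xi\|^2 .$$

Given all inputs, the right side has mean at least

$$\omega^2\operatorname{tr}\big(W^{-1}(I-W)\big)\ \ge\ \omega^2\Big(\frac{r^2}{\operatorname{tr}W}-r\Big),$$

which we read as $0$ when $r=0$.

Now $\operatorname{tr}W$ is at most the sum, over the fresh rows, of the diagonal entries of the orthogonal projection onto $\mathcal Z$. That projection has trace $D_M$, and the $M$ episodes are exchangeable. Hence $\mathbb E\operatorname{tr}W\le(M-N)\bar D_M/M$.

Since $\mathbb Er=(M-N)s$, the Cauchy–Schwarz inequality gives

$$\mathbb E\,\frac{r^2}{\operatorname{tr}W}\ \ge\ \frac{(\mathbb Er)^2\,M}{(M-N)\bar D_M}=(M-N)\frac{Ms^2}{\bar D_M}.$$

Substituting in (5) proves the lemma. ∎

### E.2 Proof of Theorem 3

Take $M=\lfloor c'P\rfloor$ with $c'>\max(c,c^*)$. Lemma 2 and Theorem 2(a) give

$$\liminf_{P\to\infty}\mathbb E\,\mathcal E(\hat f)\ge\frac{\omega^2}{2}\,s\Big(\frac{c's}{\Delta(c')}-1\Big),\qquad s=\frac{\Delta(c')-\Delta(c)}{c'-c}. \tag{6}$$

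Choosing $\alpha=\alpha^*$ in (2) shows that $\Delta(c')\ge(c'-c^*)g(\alpha^*)$.

**Case $c<c^*$.** Put $u=c^*-c$ and $c'=c^*+u$. Then $s=\Delta(c')/(2u)\ge g(\alpha^*)/2$. The bracket in (6) equals $c'/(2u)-1=c/(2u)$. So the right side of (6) is at least $\omega^2g(\alpha^*)\,c/(8u)$.

**Case $c\ge c^*$.** Convexity and $\Delta(c^*)=0$ give $s\ge\Delta(c')/(c'-c^*)\ge g(\alpha^*)$. The bracket in (6) is then at least $c^*/(c'-c^*)$. Letting $c'\downarrow c$ gives the lower bound

$$\frac{\omega^2g(\alpha^*)\,c^*}{2(c-c^*)},$$

which is infinite at $c=c^*$. Both cases imply the stated bound. ∎
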